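# UNIVERSALITY OF THE FIRST FACIAL REDUCTION STEP FOR SOS POLYNOMIALS IN THREE VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first step of facial reduction for a sum of squares (SOS) $f$ looks for a positive semidefinite moment matrix orthogonal to $f$. These matrices form a face of the dual of the SOS cone. We prove that every pointed spectrahedral cone is linearly isomorphic to such a face, for a strictly positive $f$ in three variables. For rational data, $f$ can be computed in polynomial time. Consequently, deciding whether the step is possible is as hard as general semidefinite feasibility, even when an SOS representation of $f$ is given. The case of two variables remains open.

Key words: Facial Reduction Algorithm, Semidefinite Programming, Sums of Squares, Moment Matrices, Universality.

## 1. INTRODUCTION

The relaxations of Lasserre [12] and Parrilo [15] rest on a semidefinite program (SDP) whose solutions are the SOS representations of a polynomial $f$. This SDP often has no interior feasible solution. The facial reduction algorithm (FRA) of Borwein and Wolkowicz [6] then begins by finding a *reducing direction*, which here is a nonzero positive semidefinite moment matrix orthogonal to $f$.

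Waki and Muramatsu [21] showed that the monomial elimination of Kojima *et al.* [9] is an instance of FRA in which the directions are read off from the support of $f$. They also gave an example where the coefficients of $f$ yield a further direction. Later methods obtain directions from linear programs [16] or from real zeros of $f$ [10]. These results lead one to ask which reducing directions can occur, and whether the moment structure makes them easier to find than solutions of a general SDP.

Together with zero, the reducing directions form a face $\mathcal N(f)$ of the dual of the SOS cone. Blekherman [3, 4] constructed extreme rays of this dual cone that are not point evaluations, and described them for ternary sextics and quaternary quartics. Blekherman and Sinn [5] studied the extreme rays for ternary forms of any degree. We know of no earlier description of the cones that occur as faces of higher dimension.

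Every face is a pointed spectrahedral cone. This paper shows that there is no other restriction. Every pointed spectrahedral cone is linearly isomorphic to $\mathcal N(f)$ for a strictly positive SOS polynomial $f$ in three variables (Theorem 3.2 and Corollary 3.3). Neither the support nor real zeros give any reduction for this $f$. The same holds in every fixed even degree $2r\ge4$ if the number of variables may grow. The result is a universality theorem in the spirit of Mnëv [13].

We derive three consequences for polynomials in three variables.

- Deciding whether a reducing direction exists is polynomial-time equivalent to SDP feasibility, even when an SOS representation is given. In contrast, weak membership in the SOS cone is decidable in polynomial time [8].
- The reducing direction can be unique up to scaling and require a prescribed real algebraic number, or $2^{\Omega(r^{1/4})}$ bits in degree $2r$.
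- The optimal solutions of a moment relaxation can form any nonempty compact spectrahedron, up to affine isomorphism.

Scheiderer [19] found rational SOS polynomials with no rational SOS representation, and Laplagne [11] found a strictly positive one. O'Donnell [14] gave constrained problems whose SOS certificates need exponentially many bits. Our arithmetic examples are of the opposite kind: the SOS representation is rational and short, and the difficulty lies in the reducing direction.

The idea of building a positive semidefinite moment matrix from a linear relation among point evaluations comes from [3] and goes back to Hilbert. Our main tool is a finite subset of $\mathbb R^3$ that satisfies many relations with prescribed coefficients, and no others. Section 3.3 shows that the construction has no counterpart in two variables. We do not decide whether universality itself holds there.

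Throughout, $\mathbb S^m$ is the space of real symmetric $m\times m$ matrices, $\oplus$ denotes a block diagonal sum, and $\mathbf 1$ is the all-ones vector. We put $\mathbb N^n_r=\{\alpha\in\mathbb N^n\mid |\alpha|\le r\}$. The space of real polynomials in $n$ variables of degree at most $r$ is $\mathcal P_{n,r}$, and $\mathcal P_r:=\mathcal P_{3,r}$. For spaces of polynomials, $\mathcal V\cdot\mathcal W$ is the span of all products. We call $f\in\mathcal P_{n,2r}$ *strictly positive* if its homogenization of degree $2r$ is positive away from the origin. For $A_1,\dots,A_p\in\mathbb S^m$ we write $A(t)=\sum_i t_iA_i$, and call $\{t\in\mathbb R^p\mid A(t)\succeq O\}$ a *spectrahedral cone*. It is *pointed* if it contains no line.

## 2. REDUCING DIRECTIONS FOR AN SOS REPRESENTATION

Let $f\in\mathcal P_{n,2r}$ be an SOS polynomial. Its representations correspond to the solutions of

$$\text{Find } V\succeq O\quad\text{subj. to}\quad f(x)=\sum_{\alpha,\beta\in\mathbb N^n_r}V_{\alpha,\beta}\,x^{\alpha+\beta}.\tag{1}$$

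A linear functional $L$ on $\mathcal P_{n,2r}$ has the moment matrix $M(L)=(L(x^{\alpha+\beta}))_{\alpha,\beta\in\mathbb N^n_r}$. This is the matrix of the bilinear form $L(gg')$ on $\mathcal P_{n,r}$. We define

$$\mathcal N(f)=\{L\mid M(L)\succeq O,\ L(f)=0\}.$$

If $L\in\mathcal N(f)$, then every solution of (1) is orthogonal to $M(L)$. The nonzero elements of $\mathcal N(f)$ are the reducing directions. They are exactly the choices available in the first iteration of FRA for (1); see [21, Section 3.2].

The next lemma is standard. Part (i) is the description of faces by kernels in [18].

**Lemma 2.1.** *Let $f=\sum_i w_i^2$, and let $\mathcal W\subseteq\mathcal P_{n,r}$ be the span of the $w_i$.*

(i) *$L\in\mathcal N(f)$ if and only if $M(L)\succeq O$ and $L$ vanishes on $\mathcal W\cdot\mathcal P_{n,r}$.*

(ii) *SDP (1) has a positive definite solution if and only if $\mathcal N(f)=\{0\}$.*

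(iii) *If no element of $\mathcal N(f)$ has a moment matrix of rank one, then $f$ is strictly positive.*

*Proof:* If $M(L)\succeq O$, then $L(w^2)=0$ exactly when $w$ is in the kernel of $M(L)$. This gives (i). Part (ii) follows by separating the affine space in (1) from the positive definite matrices. For (iii), evaluation at a nontrivial real zero of the homogenization would be an element of rank one. $\square$

For strictly positive polynomials, the usual sources of reducing directions give nothing.

**Lemma 2.2.** *Let $f\in\mathcal P_{n,2r}$ be a strictly positive SOS polynomial. Then the elimination method of [9, 21] removes no element of $G=\mathbb N^n_r$, and no reducing direction is a limit of functionals given by nonnegative measures.*

*Proof:* Let $F$ be the support of $f$. An elimination step removes a nonempty $B\subseteq G$ such that $B+B$ meets neither $F$ nor $G+(G\setminus B)$. Take $\alpha\in B$ of largest Euclidean norm. Strict positivity puts all vertices of $2\,\mathrm{conv}(G)$ in $F$, so $\alpha$ is not a vertex of $\mathrm{conv}(G)$. Hence $2\alpha=\beta+\gamma$ for distinct $\beta,\gamma\in G$. Both must lie in $B$, which contradicts the choice of $\alpha$.

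Next, $f\ge\varepsilon(1+\|x\|^2)^r$ for some $\varepsilon>0$. So every limit $L$ of functionals given by nonnegative measures satisfies $L(f)\ge\varepsilon\operatorname{tr}M(L)$. $\square$

Our directions will be signed combinations of point evaluations. The following theorem supplies the points. Let $Y=\{(a,0,0)\mid a=1,\dots,k\}$, and let $g_Y\in\mathbb R^k$ be the vector of values of a function $g$ on $Y$.

**Theorem 2.3.** *Let $J\ge2$, let $u_1,\dots,u_J\in\mathbb R^k$ be nonzero, and let $r\ge(J+2)(2k+J)$. There exist a finite set $Z\subseteq\mathbb R^3$, a partition $Z=Y\cup Z_1\cup\dots\cup Z_J$ with $\#(Z_j)\ge2$, and nonzero numbers $\rho_\zeta$ $(\zeta\in Z\setminus Y)$ with the following properties.*

(i) *A function $g:Z\to\mathbb R$ is the restriction of an element of $\mathcal P_r$ if and only if*

$$u_j^Tg_Y+\sum_{\zeta\in Z_j}\rho_\zeta\,g(\zeta)=0\qquad(j=1,\dots,J).\tag{2}$$

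(ii) *The spaces $I_d=\{g\in\mathcal P_d\mid g=0\text{ on }Z\}$ satisfy $I_{2r}=I_r\cdot\mathcal P_r$.*

(iii) *If the $u_j$ are rational, then the numbers $\#(Z_j)$ and $\sum_{\zeta\in Z_j}\rho_\zeta^2\,\zeta^\alpha$ $(\alpha\in\mathbb N^3_{2r})$ are rational. They are computable in time polynomial in $r$ and the bit size of the $u_j$.*

The proof is given in Appendix A.

## 3. A UNIVERSALITY THEOREM AND ITS CONSEQUENCES FOR FRA

**3.1. A universality theorem.** For $u_1,\dots,u_J\in\mathbb R^k$, $\tau\in\mathbb R^J$ and $c\in\mathbb R^k$, define

$$Q(\tau,c)=\operatorname{diag}(c)+\sum_{j=1}^J\tau_j\,u_ju_j^T .$$

We first show that prescribing a kernel cuts an arbitrary pencil out of such a family. The kernel condition is analogous to the equilibrium condition for stress matrices in rigidity theory [7].

**Lemma 3.1.** *Let $A_1,\dots,A_p\in\mathbb S^m$. Put $\nu=m+1$, $k=\nu(p+1)$, $J=2\nu p$ and $E=(I_m,\,-\mathbf 1)\in\mathbb R^{m\times\nu}$. There exist a subspace $U\subseteq\mathbb R^k$, vectors $u_1,\dots,u_J\notin U^\perp$ and a linear map $t\mapsto(\tau(t),c(t))$ on $\mathbb R^p$ such that:*

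(i) *$Q(\tau,c)U=\{0\}$ if and only if $(\tau,c)=(\tau(t),c(t))$ for some $t$;*

(ii) *$Q(\tau(t),c(t))=E^TA(t)E\oplus O$;*

(iii) *the indices $j$ split into $p$ groups of size $2\nu$, and $\tau_j(t)$ is a fixed positive multiple of $t_i$ for each $j$ in the $i$-th group.*

*For rational $A_i$, these data are rational and computable in polynomial time.*

*Proof:* Choose $\lambda$ so that every $E^TA_iE+\lambda I$ is positive definite. An $LDL^T$ factorization gives

$$E^TA_iE+\lambda I=\sum_{l=1}^{\nu}d_{il}\,v_{il}v_{il}^T,$$

where $d_{il}>0$ and $v_{i1},\dots,v_{i\nu}$ are linearly independent. By the Gram–Schmidt process, there is a nonsingular $\nu\times\nu$ matrix $H_i$ with first row $\mathbf 1^T$ such that $H_i\operatorname{diag}(d_i)H_i^T$ is diagonal. Let $h_{il}$ be its $l$-th column.

Split $\mathbb R^k$ into blocks $0,1,\dots,p$ of length $\nu$. Let $U$ consist of the vectors whose block $0$ is a multiple of $\mathbf 1$. The $i$-th group consists of the vectors $u^\pm_{il}$ having $v_{il}$ in block $0$, $\pm h_{il}$ in block $i$, and zeros elsewhere. Since $h_{il}\ne0$, none of them lies in $U^\perp$.

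Write $\tau^\pm_{il}$ for their coefficients, $\sigma_{il}=\tau^+_{il}+\tau^-_{il}$, and $c_0,\dots,c_p$ for the blocks of $c$. Up to symmetry, the only blocks of $Q(\tau,c)$ that can be nonzero are

$$Q_{00}=\operatorname{diag}(c_0)+\sum_{i,l}\sigma_{il}v_{il}v_{il}^T,\qquad Q_{0i}=\sum_l(\tau^+_{il}-\tau^-_{il})v_{il}h_{il}^T,$$

$$Q_{ii}=\operatorname{diag}(c_i)+H_i\operatorname{diag}(\sigma_i)H_i^T .$$

The condition $Q(\tau,c)U=\{0\}$ says that $Q_{0i}=Q_{ii}=O$ for $i\ge1$ and $Q_{00}\mathbf 1=0$.

The equation $Q_{0i}=O$ is equivalent to $\tau^+_{il}=\tau^-_{il}$ for all $l$. The first row of $Q_{ii}=O$ makes $\sigma_i$ orthogonal to the last $\nu-1$ rows of $H_i$. The vector $d_i$ is also orthogonal to them, so $\sigma_i=t_id_i$ for some $t_i\in\mathbb R$. Conversely, for each $t_i$ exactly one $c_i$ gives $Q_{ii}=O$, and it is linear in $t_i$.

We now have $Q_{00}=\operatorname{diag}(c_0)+E^TA(t)E+\lambda(\sum_it_i)I$. Since $E\mathbf 1=0$, the equation $Q_{00}\mathbf 1=0$ is equivalent to $c_0=-\lambda(\sum_it_i)\mathbf 1$. This proves (i)–(iii). All steps are rational linear algebra. $\square$

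We can now prove the main result.

**Theorem 3.2.** *Let $m,p\ge1$, $A_1,\dots,A_p\in\mathbb S^m$ and $r\ge18(m+1)^2p^2$. There exist a strictly positive SOS polynomial $f\in\mathcal P_{2r}$ in three variables and an injective linear map $t\mapsto L_t$ on $\mathbb R^p$ such that*

$$\mathcal N(f)=\{L_t\mid t\ge0,\ A(t)\succeq O\}.\tag{3}$$

*Moreover, for some integers $s_i\ge2$ and a nonsingular matrix $T$ independent of $t$,*

$$T^TM(L_t)\,T=A(t)\oplus t_1I_{s_1}\oplus\dots\oplus t_pI_{s_p}\oplus O,\tag{4}$$

*where $I_{s_i}$ is the identity matrix of order $s_i$.*

*If the $A_i$ are rational, then $t\mapsto L_t$ can be chosen rational, and $f$ can be chosen as a sum of squares of rational polynomials. The map and these polynomials are computable in time polynomial in $r$ and the bit size of the $A_i$.*

*Proof:* Take $U$ and $u_j$ from Lemma 3.1. Since $J+2\le3\nu p$ and $2k+J\le6\nu p$, Theorem 2.3 applies and gives $Z$ and $\rho$. Fix numbers $\pi_\zeta>0$ whose sum over each $Z_j$ is $1$. For $g\in\mathcal P_r$, put

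$$\delta_\zeta(g)=\rho_\zeta\,g(\zeta)+\pi_\zeta\,u_j^Tg_Y\qquad(\zeta\in Z_j).$$

Let $\Delta_j\subseteq\mathbb R^{Z_j}$ be the space of vectors with sum zero. By Theorem 2.3 (i), the map

$$\mathcal P_r\longrightarrow\mathbb R^k\times\Delta_1\times\dots\times\Delta_J,\qquad g\longmapsto(g_Y,\delta(g))\tag{5}$$

is well defined and surjective, with kernel $I_r$. Define

$$\mathcal W=\{g\in\mathcal P_r\mid g_Y\in U,\ \delta(g)=0\},$$

$$L_{\tau,c}(g)=c^Tg_Y+\sum_{j=1}^J\tau_j\sum_{\zeta\in Z_j}\frac{\rho_\zeta^2}{\pi_\zeta}\,g(\zeta)\qquad(g\in\mathcal P_{2r}).$$

**Claim 1.** *For all $g,g'\in\mathcal P_r$,*

$$L_{\tau,c}(gg')=g_Y^T\,Q(\tau,c)\,g'_Y+\sum_{j=1}^J\tau_j\sum_{\zeta\in Z_j}\frac{\delta_\zeta(g)\,\delta_\zeta(g')}{\pi_\zeta}.\tag{6}$$

*Proof of Claim 1:* Substitute $\rho_\zeta g(\zeta)=\delta_\zeta(g)-\pi_\zeta u_j^Tg_Y$, and likewise for $g'$. The mixed terms vanish because $\delta(g)$ and $\delta(g')$ have sum zero on $Z_j$. The terms without $\delta$ add up to $\tau_j(u_j^Tg_Y)(u_j^Tg'_Y)$ because $\pi$ has sum one on $Z_j$. $\square$

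Put $L_t=L_{\tau(t),c(t)}$.

**Claim 2.** *A functional $L$ vanishes on $\mathcal W\cdot\mathcal P_r$ if and only if $L=L_t$ for some $t\in\mathbb R^p$.*

*Proof of Claim 2:* The "if" part follows from (6) and Lemma 3.1 (i).

Conversely, let $L$ vanish on $\mathcal W\cdot\mathcal P_r$. Since $I_r\subseteq\mathcal W$, Theorem 2.3 (ii) shows that $L$ vanishes on $I_{2r}$. Hence $L$ is a linear combination of evaluations at points of $Z$. Write its coefficient at $\zeta\notin Y$ as $\tau_\zeta\rho_\zeta^2/\pi_\zeta$.

Let $\zeta,\zeta'$ be distinct points of $Z_j$. As $u_j\notin U^\perp$, there is $w\in\mathcal W$ with $u_j^Tw_Y=-1$. Then $\rho w=\pi$ on $Z_j$. By (2), there is $g\in\mathcal P_r$ with $\rho_\zeta g(\zeta)=1$ and $\rho_{\zeta'}g(\zeta')=-1$ that vanishes on the rest of $Z$. We obtain

$$0=L(wg)=\tau_\zeta-\tau_{\zeta'} .$$

So $\tau_\zeta$ is constant on each $Z_j$, which means that $L=L_{\tau,c}$ for some $(\tau,c)$. Now (6) and the surjectivity of (5) give $Q(\tau,c)U=\{0\}$, and Lemma 3.1 (i) applies. $\square$

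Both (5) and $E$ are surjective. Hence (6) and Lemma 3.1 (ii), (iii) give (4), where $s_i$ is the sum of $\dim\Delta_j$ over the $i$-th group. In particular, $t\mapsto L_t$ is injective. Also, $M(L_t)\succeq O$ if and only if $t\ge0$ and $A(t)\succeq O$.

Let $\overline{\mathcal W}\supseteq\mathcal W$ be the common kernel of the forms $L_t(gg')$. By Claim 2, the functionals vanishing on $\overline{\mathcal W}\cdot\mathcal P_r$ are again exactly the $L_t$. Let $f$ be the sum of the squares of a basis of $\overline{\mathcal W}$. Lemma 2.1 (i) gives (3). By (4), every nonzero $M(L_t)$ has rank at least two. So $f$ is strictly positive by Lemma 2.1 (iii).

For rational data, take $\pi_\zeta=1/\#(Z_j)$. By Theorem 2.3 (iii), the map $t\mapsto M(L_t)$ is rational and computable in polynomial time. Gaussian elimination then gives a rational basis of $\overline{\mathcal W}$. $\square$

**Corollary 3.3.** *Let $\mathcal C$ be a pointed spectrahedral cone. For every $n\ge3$ there is an $r$, and for every $r\ge2$ there is an $n$, such that $\mathcal C$ is linearly isomorphic to $\mathcal N(f)$ for a strictly positive SOS polynomial $f\in\mathcal P_{n,2r}$. If $\mathcal C$ is given by rational matrices, then the isomorphism and an SOS representation of $f$ can be chosen rational.*

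*Proof:* Let $\mathcal C=\{t\in\mathbb R^p\mid A(t)\succeq O\}$. Since $\mathcal C$ is pointed, $t\mapsto A(t)$ is injective. So the functionals $t\mapsto v^TA(t)v$ with $v\in\mathbb Q^m$ span the dual of $\mathbb R^p$. They are nonnegative on $\mathcal C$. Taking $p$ of them as coordinates, we may assume that $t\ge0$ on $\mathcal C$. Theorem 3.2 now settles $n=3$ for all large $r$.

For the other cases, let $\phi$ be a substitution of variables that maps $\mathcal P_{n,d}$ onto $\mathcal P_r$. Suppose that

$$\ker\phi\cap\mathcal P_{n,2d}=(\ker\phi\cap\mathcal P_{n,d})\cdot\mathcal P_{n,d}.$$

Let $\tilde f$ be the sum of the squares of a basis of $\phi^{-1}(\overline{\mathcal W})\cap\mathcal P_{n,d}$. By Lemma 2.1 (i), $L\mapsto L\circ\phi$ is an isomorphism from $\mathcal N(f)$ onto $\mathcal N(\tilde f)$. It preserves the ranks of moment matrices, so $\tilde f$ is strictly positive.

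For $n>3$, take $d=r$ and let $\phi$ set the extra variables to zero. For fixed $d\ge2$, take $r=ds$ with $s$ large, and let $\phi$ substitute the nonconstant monomials of $\mathcal P_s$ for the $n$ variables. The kernel condition then holds because the homogeneous ideal of a Veronese variety is generated by quadrics. $\square$

The corollary fails for $n=1$, where $\mathcal N(f)$ is simplicial for every $f\ne0$. It also fails for $r=1$, where $\mathcal N(f)$ is isomorphic to a positive semidefinite cone.

The tangent cone of the SOS cone at $f$ is the dual of $\mathcal N(f)$. Thus, up to a linear factor, the dual of every pointed spectrahedral cone is a tangent cone of an SOS cone in three variables.

**3.2. Consequences for FRA.** By *SDP feasibility* we mean deciding whether $C_0+\sum_i\xi_iC_i\succeq O$ has a real solution, for given rational symmetric matrices $C_i$. Polynomials are encoded by the list of all their coefficients. Below, inequalities $a^2\le bc$ in nonnegative variables are understood as $2\times2$ blocks of $A(t)$, and linear constraints as $1\times1$ blocks.

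**Corollary 3.4.** *The following problem is equivalent to SDP feasibility under polynomial-time many-one reductions: given rational $w_1,\dots,w_s\in\mathcal P_r$, decide whether SDP (1) for $f=\sum_iw_i^2$ has no positive definite solution. It remains so when $f$ is promised to be strictly positive.*

*Proof:* By Lemma 2.1 (ii), the problem asks for $L$ with $M(L)\succeq O$, $\operatorname{tr}M(L)=1$ and $L(f)=0$. This is an instance of SDP feasibility.

Conversely, let the $C_i$ be given. By Porkolab and Khachiyan [17], a feasible instance has a solution with $\|\xi\|_\infty\le2^{2^\kappa}$, where $\kappa$ is a fixed polynomial in the input size. Consider nonnegative variables $w,s_0,\dots,s_\kappa,\xi_i^+,\xi_i^-$, each at most $w$, subject to

$$w\le2s_0,\qquad s_l^2\le w\,s_{l+1}\ \ (0\le l<\kappa),\qquad s_\kappa C_0+\sum_i(\xi^+_i-\xi^-_i)C_i\succeq O .$$

A nonzero solution can be scaled to $w=1$. Then $s_\kappa\ge2^{-2^\kappa}>0$, and $(\xi^+-\xi^-)/s_\kappa$ solves the given instance. In the other direction, a solution $\xi$ within the bound gives a solution with $w=1$, $s_l=2^{-2^l}$ and $\xi^+-\xi^-=s_\kappa\xi$.

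Apply Theorem 3.2 to this system. Then $\mathcal N(f)\ne\{0\}$ if and only if the given instance is feasible. $\square$

By Tarasov and Vyalyi [20], the problem is therefore at least as hard as comparing two numbers given by arithmetic circuits.

If $\mathcal N(f)$ is a single ray, FRA has only one possible first step. We call the field generated by the ratios of the nonzero moments of this ray its *field*. The chains of squares in the next proof, as in the previous one, are variants of a well-known example of Khachiyan.

**Corollary 3.5.** *In each of the following cases, there is a strictly positive sum $f$ of squares of rational polynomials in three variables such that $\mathcal N(f)$ is a single ray with the stated property.*

(i) *For a given real algebraic number $\theta$, the field of the ray is $\mathbb Q(\theta)$.*

(ii) *For a given $\kappa\ge1$, the field of the ray has degree $2^\kappa$.*

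(iii) *For a given $\kappa\ge1$, the ray is rational, but each nonzero rational point on it has bit size at least $2^\kappa/\mathrm{poly}(\kappa)$.*

*In (ii) and (iii), $f$ has degree $O(\kappa^4)$ and an SOS representation of bit size polynomial in $\kappa$.*

*Proof:* (i) Let $\chi$ be the minimal polynomial of $\theta$. Choose rationals $a<\theta<b$ such that $[a,b]$ contains no other root of $\chi$. Let $\mathcal C$ consist of the functionals $\Lambda$ on $\mathbb R[X]/(\chi)$ such that

$$\Lambda(g^2)\ge0\quad\text{and}\quad\Lambda\big((X-a)(b-X)g^2\big)\ge0\quad\text{for all }g.$$

This is a spectrahedral cone given by rational matrices. The algebra is a product of copies of $\mathbb R$ and $\mathbb C$. The first condition makes $\Lambda$ vanish on the copies of $\mathbb C$ and have nonnegative weights at the real roots. The second removes every real root except $\theta$. So $\mathcal C$ is the ray through $(1,\theta,\dots,\theta^{\deg\chi-1})$, and Corollary 3.3 applies.

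(ii) Use nonnegative variables $w,s_0,\dots,s_\kappa,v_0,\dots,v_\kappa$ with

$$s_0=2w,\quad 2v_0=w,\quad s_{l+1}^2\le ws_l,\quad v_{l+1}^2\le wv_l,\quad w^2\le s_\kappa v_\kappa .$$

If $w=0$, all variables vanish. If $w=1$, then $s_l\le2^{1/2^l}$ and $v_l\le2^{-1/2^l}$, and the last constraint forces equality throughout. The field is $\mathbb Q(2^{1/2^\kappa})$.

(iii) Use the same variables with

$$2s_0=w,\quad v_0=2s_\kappa,\quad s_l^2\le ws_{l+1},\quad v_l^2\le s_\kappa v_{l+1},\quad v_\kappa\le w .$$

Again $w=0$ forces all variables to vanish. If $w=1$, then $s_l\ge2^{-2^l}$ and $v_l\ge2^{2^l}s_\kappa$. Hence $1\ge v_\kappa\ge1$, and equality holds throughout. So the ray is rational and $w/s_\kappa=2^{2^\kappa}$.

In (ii) and (iii) we have $m,p=O(\kappa)$, and we apply Theorem 3.2. The vector $t$ is recovered from $L_t$ by a rational linear map of bit size polynomial in $\kappa$. This gives the lower bound in (iii). $\square$

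Next we consider the moment relaxation for minimizing $f\in\mathcal P_{2r}$:

$$\inf\ L(f)\quad\text{subj. to}\quad M(L)\succeq O,\quad L(1)=1.\tag{7}$$

**Corollary 3.6.** *Let $S$ be a nonempty compact spectrahedron.*

(i) *For some strictly positive $f$ in three variables, the optimal set of (7) is affinely isomorphic to $S$.*

(ii) *For some $f$ in three variables with a unique minimizer $\omega$, relaxation (7) is exact and its optimal set is a pyramid. The apex is evaluation at $\omega$, and the base is affinely isomorphic to $S$.*

*Proof:* Using barycentric coordinates in a simplex containing $S$, write $S=\{t\ge0\mid\sum_it_i=1,\ A(t)\succeq O\}$.

In the proof of Theorem 3.2, the coefficient of $t_i$ in $L_t(1)$ depends only on those $\pi_\zeta$ that belong to the $i$-th group. It is continuous in them, and it tends to $+\infty$ when one of them tends to zero. So we can choose $\pi$ such that $L_t(1)=\gamma\sum_it_i$ for some $\gamma>0$. The optimal value of (7) is then zero, and the optimal set is $\{L_t\mid\gamma t\in S\}$. This proves (i).

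For (ii), append a zero coordinate to all $u_j$ and to all vectors of $U$, and increase $r$ as needed. Let $\omega$ be the new point of $Y$. Choose $\pi$ as above, and let $f$ be the sum of the squares of a basis of $\mathcal W$. The new entry $c'$ of $c$ is not restricted by $Q(\tau,c)U=\{0\}$, and it adds a $1\times1$ block to (4). The proof of Theorem 3.2 therefore gives

$$\mathcal N(f)=\{L_t+c'\,\mathrm{ev}_\omega\mid t\ge0,\ A(t)\succeq O,\ c'\ge0\}.$$

Only multiples of $\mathrm{ev}_\omega$ have rank one, so $\omega$ is the only real zero of $f$. The optimal set is the slice $\gamma\sum_it_i+c'=1$. $\square$

**Example 3.7.** Let

$$A(t)=\begin{pmatrix}2t_1&t_2\\t_2&t_1\end{pmatrix}\oplus\begin{pmatrix}t_2&2t_1\\2t_1&2t_2\end{pmatrix}.$$

For $t\ge0$, we have $A(t)\succeq O$ exactly when $t_2=\sqrt2\,t_1$. Theorem 3.2 gives a sum $f$ of squares of rational polynomials for which (1) has no positive definite solution. It has no real zero, and monomial elimination removes nothing. Every reducing direction is a positive multiple of $L_{(1,0)}+\sqrt2\,L_{(0,1)}$, where the two functionals are rational and independent. Hence FRA cannot take its first step in rational arithmetic, although (1) has a rational solution.

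**3.3. The case of two variables.** Suppose that $A(t)$ ranges over all of $\mathbb S^3$. Then $E^TA(t)E$ ranges over all matrices in $\mathbb S^4$ that annihilate $\mathbf 1$. By (5) and (6), our construction gives points $\omega_1,\dots,\omega_4$, polynomials $\varphi_1,\dots,\varphi_4$ of degree at most $r$, and functionals $L_{ab}$ $(1\le a<b\le4)$ such that $(\varphi_a(\omega_b))_{a,b}$ is the identity matrix and

$$L_{ab}(\varphi_c\,g)=\big(\varphi_c(\omega_a)-\varphi_c(\omega_b)\big)\big(g(\omega_a)-g(\omega_b)\big)\qquad(1\le c\le4,\ \deg g\le r).\tag{8}$$

We show that such data need three variables. Let $R=\mathbb R[x_0,x_1,x_2]$ and $\mathfrak m=(x_0,x_1,x_2)$. Let $\mathfrak b\subseteq\mathfrak m^2$ be a homogeneous ideal with $\mu$ minimal generators. The classification of the algebras $\mathrm{Tor}^R(R/\mathfrak b,\mathbb R)$ by Weyman [22] and by Avramov, Kustin and Miller [2] (see also [1]) implies

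$$\dim(\mathrm{Tor}_1\cdot\mathrm{Tor}_1)\le\max\{3,\mu-1\}.\tag{9}$$

**Proposition 3.8.** *In two variables, data as in (8) do not exist for any $r$.*

*Proof:* Suppose that they exist, and homogenize. The $\varphi_a$ are linearly independent. So $r\ge2$, and they minimally generate an ideal $\mathfrak b\subseteq\mathfrak m^2$. Let $\mathcal S$ be their module of syzygies. Then $\mathrm{Tor}_2=\mathcal S/\mathfrak m\mathcal S$, and $\mathrm{Tor}_1\cdot\mathrm{Tor}_1$ is spanned by the classes of the six Koszul syzygies.

Let $g=(g_1,\dots,g_4)\in\mathcal S$ have entries of degree $r$. Applying $L_{ab}$ to $\sum_c\varphi_cg_c=0$ gives

$$(g_a-g_b)(\omega_a)=(g_a-g_b)(\omega_b).$$

If instead $g$ has entries of degree $r-1$, apply this identity to $\eta g$, where $\eta$ is a linear form vanishing at $\omega_b$ but not at $\omega_a$. We get $(g_a-g_b)(\omega_a)=0$.

Thus, among syzygies with entries of degree $r$, the functional $g\mapsto(g_a-g_b)(\omega_a)$ vanishes on $\mathfrak m\mathcal S$. It equals $\pm1$ on the Koszul syzygy of $\varphi_a,\varphi_b$, and zero on the other five. So the six classes are linearly independent, which contradicts (9). $\square$

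This excludes our construction in two variables. It does not exclude other realizations of a given cone, and we leave open whether Corollary 3.3 holds for $n=2$.

## APPENDIX A. A PROOF OF THEOREM 2.3

We write $(x,y,z)$ for the variables. The set $Z$ will consist of $Y$ and one rectangular grid in each plane $z=jy$. Put

$$e=2k+J,\qquad N=r+3-e,\qquad q(y)=\prod_{s=0}^{N-1}(y-s),\qquad\tilde q(y)=q(y)/y .$$

Then $J<N\le r$. Let $Y_j=\{a\mid u_{ja}\ne0\}\subseteq\{1,\dots,k\}$. We first choose the $x$-coordinates of the grids.

**Lemma A.1.** *There exist numbers $\varepsilon_j>0$ and monic polynomials $h_j(x)$ of degree $e$, each with a set $X_j$ of $e$ distinct real roots, such that:*

(i) *$X_j\cap\{1,\dots,k\}=Y_j$, and the sets $X_j\setminus Y_j$ are pairwise disjoint;*

(ii) *$\varepsilon_j/h_j'(a)=u_{ja}$ for all $a\in Y_j$.*

*For rational $u_j$, both $\varepsilon_j$ and $h_j$ are rational and computable in polynomial time.*

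*Proof:* We treat $j=1,\dots,J$ in turn. Let $P_j=\prod_{a\in Y_j}(x-a)$. Let $B_j$ be the monic polynomial whose roots are the first $e-2\#(Y_j)$ integers greater than $k+(j-1)e$. Put

$$\gamma_a=\frac1{u_{ja}P_j'(a)^2B_j(a)},\qquad R_j(x)=P_j(x)\Big(1+\varepsilon_j\sum_{a\in Y_j}\frac{\gamma_a}{x-a}\Big),$$

where $0<2\varepsilon_j\sum_a|\gamma_a|<1$.

The polynomial $R_j$ is monic of degree $\#(Y_j)$, and it has the sign of $P_j$ at every point of $\mathbb Z+\frac12$. So it has exactly one root in each interval $(a-\frac12,a+\frac12)$ with $a\in Y_j$. These roots are not integers, because $R_j(a)=\varepsilon_j\gamma_aP_j'(a)\ne0$.

A given non-integer is a root of $R_j$ for at most one value of $\varepsilon_j$. Hence, among any $kJ$ admissible values, one makes $R_j$ coprime to $R_1,\dots,R_{j-1}$. For rational data it is found by computing greatest common divisors.

Now $h_j=P_jR_jB_j$ satisfies (i), and $h_j'(a)=\varepsilon_j\gamma_aP_j'(a)^2B_j(a)=\varepsilon_j/u_{ja}$. $\square$

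Define

$$\Gamma_j=\{(\xi,s,js)\mid\xi\in X_j,\ s=0,\dots,N-1\},\qquad Z_j=\Gamma_j\setminus Y.$$

The sets $Z_j$ are pairwise disjoint by Lemma A.1 (i). Give the point $(\xi,s,js)\in\Gamma_j$ the weight

$$\frac{\varepsilon_j\,q'(0)}{h_j'(\xi)\,q'(s)}.\tag{10}$$

For $\zeta\in Z_j$, let $\rho_\zeta$ be this weight. At $(a,0,0)$ with $a\in Y_j$, the weight is $u_{ja}$. So the left side of (2) is the weighted sum of $g$ over $\Gamma_j$.

Let $\Xi=\{1,\dots,k\}\cup\bigcup_jX_j$. The points of $Z$ on the $x$-axis are the $(\xi,0,0)$ with $\xi\in\Xi$, and

$$\#(\Xi)+2J\le k+Je+2J\le(J+2)e\le r.\tag{11}$$

We also put $\Pi=\prod_{i=1}^J(z-iy)$ and $\Pi_j=\Pi/(z-jy)$. Since $J\ge2$, the polynomial $\Pi_j$ vanishes on the $x$-axis. It also vanishes on every $\Gamma_i$ with $i\ne j$.

We shall use the basic property of divided differences. If $h$ is monic with $d$ distinct roots, then $\sum_{h(\xi)=0}\xi^a/h'(\xi)$ equals $0$ for $0\le a<d-1$ and $1$ for $a=d-1$. Up to a scalar, $1/h'(\xi)$ is the only system of weights on the roots that annihilates all polynomials of degree at most $d-2$.

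**Proposition A.2.** *Part (i) of Theorem 2.3 holds.*

*Proof:* Let $g\in\mathcal P_r$. Since $(e-1)+(N-1)=r+1$, each monomial $x^ay^b$ of $g(x,y,jy)$ has $a<e-1$ or $b<N-1$. So the weights (10) annihilate $g$, which is (2).

Conversely, let $\mu:Z\to\mathbb R$ satisfy $\sum_\zeta\mu(\zeta)g(\zeta)=0$ for all $g\in\mathcal P_r$. We must show that $\mu$ is a linear combination of the $J$ relations (2). For $b\ge1$ and $\xi\in X_j$, put

$$m_b(\xi,j)=\sum_{s=1}^{N-1}\mu(\xi,s,js)\,s^b .$$

By Vandermonde's determinant, if $m_b(\xi,j)=0$ for $N-1$ consecutive values of $b$, then $\mu(\xi,s,js)=0$ for all $s\ge1$. Testing $\mu$ on $\varphi(x)\,y^{b-J+1}\,\Pi_j$ gives

$$\sum_{\xi\in X_j}\varphi(\xi)\,m_b(\xi,j)=0\qquad(J-1\le b\le r,\ \deg\varphi\le r-b).\tag{12}$$

For $b=N-1$ we have $r-b=e-2$. So $m_{N-1}(\cdot,j)$ is a multiple of $1/h_j'$. For the $j$-th relation, $m_{N-1}(\xi,j)$ equals $\varepsilon_jq'(0)/h_j'(\xi)$, and $m_{N-1}(\cdot,i)=0$ for $i\ne j$. After subtracting a combination of the relations, we may therefore assume that $m_{N-1}$ vanishes identically. We show that then $\mu=0$.

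For $J-1\le b\le N-2$ we have $r-b\ge e-1$, so (12) gives $m_b=0$.

Let $\xi\in X_j\setminus Y_j$ and $1\le b\le J-2$. Choose $\varphi$ of degree less than $\#(\Xi)$ that equals $1$ at $\xi$ and $0$ on the rest of $\Xi$. By (11), $\varphi(x)y^b\in\mathcal P_r$. Since $\xi$ lies in no other $X_i$, testing $\mu$ on this polynomial gives $m_b(\xi,j)=0$. Thus $m_b(\xi,j)=0$ for $1\le b\le N-1$, and $\mu(\xi,s,js)=0$ for $s\ge1$.

The sum in (12) now runs over $Y_j$ only, which has at most $k$ elements. Hence $m_b(a,j)=0$ for $a\in Y_j$ and $J-1\le b\le r-k+1$. These are $r-k-J+3\ge N-1$ consecutive values of $b$. So $\mu$ vanishes off the $x$-axis.

Finally, testing on polynomials in $x$ alone and using (11) gives $\mu=0$. $\square$

**Proposition A.3.** *Part (ii) of Theorem 2.3 holds.*

*Proof:* Let $\mathcal J=I_r\cdot\mathcal P_r\subseteq I_{2r}$. A multiple of an element of $I_r$ lies in $\mathcal J$ whenever its degree is at most $2r$. The polynomials

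$$H(x)=\prod_{\xi\in\Xi}(x-\xi),\qquad y\tilde q,\qquad z\tilde q,\qquad\Pi,\qquad h_j\Pi_j,\qquad\tilde q\,\Pi_j$$

vanish on $Z$. Their degrees are $\#(\Xi)$, $N$, $N$, $J$, $e+J-1$ and $N+J-2$, all at most $r$. So they lie in $I_r$.

Let $g\in I_{2r}$. We reduce $g$ to zero modulo $\mathcal J$ in three steps.

**Step 1:** Dividing by $H$, we may assume that $g$ has degree less than $\#(\Xi)$ in $x$. Then $g(x,0,0)=0$, because this polynomial vanishes on $\Xi$.

**Step 2:** Let $g_0$ be the sum of the terms of $g$ whose degree in $(y,z)$ is at most $J-2$. Each of these terms is divisible by $y$ or $z$. Since $\tilde q(0)\ne0$, there is $v(y)$ of degree at most $J-2$ with $v\tilde q\equiv1\pmod{y^{J-1}}$.

The product $g_0v\tilde q$ is a sum of multiples of $y\tilde q$ and $z\tilde q$, each of degree at most $\#(\Xi)+2J+N\le2r$. So it lies in $\mathcal J$. Subtracting it, we may assume that every term of $g$ has degree at least $J-1$ in $(y,z)$.

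**Step 3:** By interpolation on the $J$ lines $z=jy$, every form in $(y,z)$ of degree $b\ge J-1$ is a linear combination of the $y^{b-J+1}\Pi_j$ plus a multiple of $\Pi$. Therefore

$$g=\Pi\,g_*+\sum_{j=1}^J\Pi_j\,g_j(x,y),$$

where every summand has degree at most $2r$. Since $g$ vanishes on $\Gamma_j$, the polynomial $g_j$ vanishes on $X_j\times\{1,\dots,N-1\}$.

Divide $g_j$ by $h_j(x)$ and by $\tilde q(y)$. The remainder has degree less than $e$ in $x$ and less than $N-1$ in $y$. It vanishes on this grid, so it is zero. Thus $g_j=h_ja_j+\tilde q\,b_j$, where both summands have degree at most $\deg g_j$. It follows that $g\in\mathcal J$. $\square$

It remains to prove part (iii). We have $\#(Z_j)=eN-\#(Y_j)$. For $\alpha=(a,b,c)$, the sum over $\Gamma_j$ of $\zeta^\alpha$ times the square of the weight (10) equals

$$\varepsilon_j^2\,q'(0)^2\Big(\sum_{\xi\in X_j}\frac{\xi^a}{h_j'(\xi)^2}\Big)\Big(\sum_{s=0}^{N-1}\frac{s^b(js)^c}{q'(s)^2}\Big).$$

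The first sum is the trace of $C^a\,h_j'(C)^{-2}$, where $C$ is the companion matrix of $h_j$. For rational data, the whole expression is therefore rational and computable in polynomial time. The same is true of the terms at the points of $Y$, which are subtracted to obtain the sum over $Z_j$. This proves Theorem 2.3. $\square$
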